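\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{5-EFX Allocations of Subadditive Chores:\\ A Polynomial-Time Algorithm for Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of $m$ indivisible chores among $n$ agents with monotone subadditive cost functions, under the criterion of envy-freeness up to any chore (EFX). \citet{AADM24} computed 2-EFX allocations in this setting for three agents, and for $n$ agents who rank their $n-1$ most costly chores identically. We remove both restrictions at the price of a larger constant. For any number of agents with arbitrary monotone subadditive costs, a 5-EFX allocation exists, and it can be found deterministically with polynomially many value queries and arithmetic operations. The allocation has a stronger property: an agent who receives more than one chore finds her whole bundle at most five times as costly as any other bundle. By a lower bound of \citet{Chr26}, no factor below 2 is possible at this level of generality. The algorithm is combinatorial and is built from bipartite matchings.
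\end{abstract}

\section{Introduction}

\subsection{Background}

Fair division asks how to distribute items among agents who disagree about their worth. The items may be goods, which agents want, or chores, which they would rather avoid. The classical requirement is envy-freeness \citep{Fol67}: nobody should wish to exchange bundles with somebody else. With indivisible items this can be impossible, as one chore and two agents already show.

Two relaxations have received most of the attention. Envy-freeness up to one item (EF1) tolerates envy that disappears when a suitably chosen item is removed. It can be achieved in polynomial time under monotone preferences, both for goods \citep{LMMS04} and for chores \citep{BSV21}. Envy-freeness up to any item (EFX), due to \citet{CKM19}, requires the envy to disappear whichever item is removed. This is much harder to achieve, so one asks for the best multiplicative approximation that can always be guaranteed.

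\subsection{EFX and Approximate EFX for Goods}

Exact EFX allocations of goods exist for two agents with monotone valuations \citep{PR20} and for three agents with additive valuations \citep{CGM20}. They need not exist for submodular or subadditive valuations \citep{MS26}. Constant approximations for any number of agents, however, have long been available. \citet{PR20} obtained the factor $1/2$ for all monotone subadditive valuations, and \citet{AMN20} obtained $0.618$ for additive ones.

\subsection{EFX and Approximate EFX for Chores}

For additive costs, EFX allocations exist when $m\le 2n$ \citep{KMS23}, but they can fail to exist for every $n\ge4$ \citep{HT26}. The first general approximation was the $O(n^2)$ factor of \citet{ZW22}. \citet{GMQ25} proved that 4-EFX allocations exist, and \citet{GM26}, building on \citet{Mah26}, lowered the factor to 2. Polynomial-time algorithms with factor $3+\varepsilon$ were then found independently by \citet{Mur26} and \citet{QFL26}. These constant-factor results all start from a price-supported allocation, and they use additivity to pass from the price of a bundle to its cost.

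Less is known beyond additivity. For general monotone costs no finite factor can be guaranteed, even with three agents \citep{CS24}. For subadditive costs, the work closest to ours is that of \citet{AADM24}. They compute a 2-EFX allocation for three agents, and for $n$ agents who share the same ordered list of $n-1$ most costly chores. \citet{TWYZ25} obtain the factor 2 for submodular costs with binary marginals. On the negative side, \citet{Chr26} rules out factors below $2^{1/3}$ for three subadditive agents, and factors below 2 for 255 agents with XOS (hence subadditive) costs. We know of no published constant-factor guarantee for an arbitrary number of agents with general subadditive, or even general submodular, costs.

\subsection{Our Contribution}

\paragraph{Approximate EFX for any number of agents.}
We prove that a 5-EFX allocation exists for any number of agents with monotone subadditive cost functions, and that it can be computed in polynomial time from value oracles (Theorem~\ref{thm:main}). The cost functions and the model of computation are those of \citet{AADM24}, but we assume nothing about $n$ or about how the agents rank the chores. In the cases they treat, their factor 2 remains better than ours. Together with the bound of \citet{Chr26}, the theorem places the optimal factor for subadditive chores between 2 and 5.

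\paragraph{Techniques.}
The framework of \citet{AADM24}, developed independently by \citet{CS24}, first allocates the large chores and then distributes the rest by top trading envy cycle elimination \citep{BSV21}. The difficulty is the first step, which \citet{AADM24} carry out for three agents by a case analysis. We replace that step by a local search. Each of the $n$ bundles grows from one chore, its \emph{seed}. At any time, three outcomes are possible:
\begin{enumerate}
\item the unallocated chores fit into slots of geometrically decreasing size, and we finish;
\item some bundle can be enlarged, while we keep enough chores in reserve to add one later to every bundle that is too cheap;
\item we find better seeds and start again.
\end{enumerate}
The main point is that one of the three always occurs. The quality of the seeds is an integer of polynomial size that depends only on the costs of single chores. Thus we never need a lower bound on the cost of a union beyond what monotonicity gives.

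Several ingredients come from earlier work. The exchange in Lemma~\ref{lem:finish} is a version of the chore swap of \citet{GMQ25} and \citet{GM26}. We measure seeds by a dual solution of an assignment problem with logarithmic costs, in the sense of \citet{Kuh55}; a related max-min objective drives the market algorithm of \citet{Mur26} for additive costs. Deleting over-demanded items is the method of \citet{GSV19} for envy-free house allocation. Passing to a subset of agents that can be matched onto its whole neighborhood is the idea of envy-free matchings \citep{AS22}, and matching jobs to slots goes back to \citet{ST93}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$. Logarithms have base 2. There is a set $[n]$ of agents and a set $M$ of $m$ chores. Agent $i$ has a cost function $C_i:2^M\to\mathbb{R}_{\ge0}$. It is \emph{monotone}, meaning $C_i(S)\le C_i(S')$ for $S\subseteq S'$, and \emph{subadditive}, meaning $C_i(S\cup S')\le C_i(S)+C_i(S')$. We often write $e$ for the set $\{e\}$. Cost functions are given by value oracles. \emph{Polynomial time} means that the number of queries, arithmetic operations and comparisons is polynomial in $n$ and $m$. A \emph{full allocation} is a partition $(X_1,\dots,X_n)$ of $M$. Parts of a partition may be empty.

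\begin{definition}[$\alpha$-EFX allocation]
Let $\alpha\ge1$. An allocation $X$ is \emph{$\alpha$-EFX} if $C_i(X_i\setminus e)\le\alpha\, C_i(X_j)$ for all $i,j\in[n]$ and all $e\in X_i$. Agent $i$ is \emph{$\alpha$-envy-free} in $X$ if $C_i(X_i)\le\alpha\, C_i(X_j)$ for all $j\in[n]$.
\end{definition}

By monotonicity, an allocation is $\alpha$-EFX if every agent has at most one chore or is $\alpha$-envy-free.

\paragraph{Bounded instances.}
Let $H=\lceil (m+1)\log(6m)\rceil$. An instance is \emph{bounded} if $C_i(\emptyset)=0$ and $1\le C_i(S)<2^H$ for every agent $i$ and every nonempty $S$. Appendix~\ref{app:bounded} reduces the general case, zero costs included, to this one. In a bounded instance we define the \emph{level} of a chore $e$ for agent $i$, and the lowest level in a set $Q$, by
\[
b_i(e)=\lfloor\log C_i(e)\rfloor\in\{0,\dots,H-1\},\qquad x_i(Q)=\min_{e\in Q}b_i(e),
\]
with $x_i(\emptyset)=\infty$. Thus $2^{b_i(e)}\le C_i(e)<2^{b_i(e)+1}$.

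\paragraph{Bipartite matchings.}
We write $\Gamma(S)$ for the neighborhood of a vertex set $S$. We use two standard facts \citep{LP86}. The objects in both can be found in polynomial time.
\begin{itemize}
\item[(M1)] For every matching there is a maximum matching that covers all the vertices it covers. We say that the first is \emph{augmented} to the second.
\item[(M2)] Fix a maximum matching and one side $A$ of a bipartite graph. Let $S\subseteq A$ consist of the unmatched vertices of $A$ and all vertices of $A$ reachable from them by alternating paths. We call $S$ the \emph{surplus set} of $A$. Every vertex of $\Gamma(S)$ is matched into $S$, and every vertex of $A\setminus S$ is matched to a vertex outside $\Gamma(S)$. Moreover, $|S|-|\Gamma(S)|$ equals the number of unmatched vertices of $A$.
\end{itemize}

\section{5-EFX Existence for $n$ Agents with Subadditive Cost Functions}

This section proves our main result.

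\begin{theorem}\label{thm:main}
For any number of agents with monotone subadditive cost functions, there is a full allocation in which every agent has at most one chore or is 5-envy-free. In particular, a 5-EFX allocation exists. Given value oracles, such an allocation can be computed deterministically in polynomial time.
\end{theorem}

Until Section~\ref{sec:together} we assume that $m>n$ and that the instance is bounded. We first describe the partial solutions that the algorithm maintains. We then show how to complete one, replace its seeds, or extend it.

\subsection{Seed Systems and Configurations}

\begin{definition}[Seed system]
A \emph{seed system} $(G,\ell,\pi)$ consists of a set $G$ of $n$ chores, called \emph{seeds}, an integer $\ell_i$ for each agent, and an integer \emph{price} $\pi_g$ for each seed, such that
\begin{equation}\label{eq:dual}
\ell_i+\pi_g\le b_i(g)\qquad\text{for all } i\in[n],\ g\in G.
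\end{equation}
Its \emph{value} is $\Omega=\sum_i\ell_i+\sum_{g\in G}\pi_g$.
\end{definition}

Adding an integer to every $\ell_i$ and subtracting it from every price changes neither \eqref{eq:dual} nor the value. We therefore always normalize so that $\min_g\pi_g=0$. Summing \eqref{eq:dual} along any bijection between agents and seeds gives $\Omega<nH$. Any $n$ chores with $\ell=\pi=0$ form a seed system of value 0, and we only work with systems of value $\Omega\ge0$.

\begin{definition}[Configuration]\label{def:conf}
A \emph{configuration} for a seed system $(G,\ell,\pi)$ consists of
\begin{itemize}
\item a partition of $M$ into \emph{bundles} $X_1,\dots,X_n$, \emph{piles} $Z_1,\dots,Z_n$ and a \emph{pool} $W$, such that each bundle contains exactly one seed;
\item for each agent $i$, a \emph{threshold} $\tau_i\in[1,2^H)$ and a label, \emph{active} or \emph{idle}.
\end{itemize}
We use the notation
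\[
t_i=\min_{j\in[n]}C_i(X_j),\qquad T_i=\lfloor\log\tau_i\rfloor,\qquad a_i=\min\bigl(x_i(W),\,T_i+1\bigr),\qquad h_i=2^{a_i+1}.
\]
A set $S\subseteq M$ is \emph{heavy} if $C_i(S)\ge\tau_i$ for every agent $i$. We let $B$ be the set of agents $k$ for whom $X_k\cup Z_k$ is not heavy. The following invariants must hold.
\begin{itemize}
\item[(I1)] $t_i\le\tau_i\le\max(t_i,2^{x_i(W)})$ for every $i$.
\item[(I2)] $C_i(Z_i)\le h_i$ for every $i$. If $i$ is active, then also $C_i(X_i)+C_i(Z_i)\le\tau_i+h_i$, and the seed $g$ in $X_i$ satisfies $C_i(g)\le\tau_i$.
\item[(I3)] If $i$ is idle, then $X_i$ is heavy and consists of a single seed.
\item[(I4)] There are distinct \emph{reserved} chores $w_k\in W$, one for each $k\in B$, with $b_k(w_k)\le T_k$.
\end{itemize}
\end{definition}

Bundles may change hands, whereas a pile stays with its agent until it is merged into a bundle. The threshold $\tau_i$ is a promise that every final bundle will cost agent $i$ at least $\tau_i$. The current bundles may fall short of it, but monotonicity and (I1) give
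\begin{equation}\label{eq:heavy}
X_j\cup e\ \text{ is heavy for every } j\in[n] \text{ and every } e\in W.
\end{equation}
So the reserved chores suffice to keep all promises.

The \emph{initial configuration} of a seed system gives one seed to each agent and has empty piles, $W=M\setminus G$, $\tau_i=t_i$, and all agents idle. All its bundles are heavy and $B=\emptyset$, so the invariants hold.

A \emph{slot} of agent $i$ is a pair $(i,s)$ with $s$ a nonnegative integer. A chore $e$ \emph{fits} this slot if $b_i(e)\le s$. The allowance $h_i$ is chosen to make the following estimate work.

\begin{lemma}\label{lem:slots}
Let $a\ge a_i$ be an integer. Suppose that the chores of $E\subseteq W$ are assigned to distinct slots $(i,s)$ that they fit, all with $s<a$. Then $h_i+C_i(E)\le2^{a+1}$.
\end{lemma}

\begin{proof}
A pool chore that fits $(i,s)$ costs agent $i$ less than $2^{s+1}$, and $s\ge x_i(W)\ge a_i$. By subadditivity,
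\[
h_i+C_i(E)\le 2^{a_i+1}+\sum_{s=a_i}^{a-1}2^{s+1}=2^{a+1}.\qedhere
\]
\end{proof}

\subsection{Constructing a Full Allocation or an Overloaded Set}

Call a nonempty set $Q\subseteq W$ \emph{overloaded} if
\[
|Q|>\sum_{i\in[n]}\bigl(T_i+1-x_i(Q)\bigr)^+ .
\]

\begin{lemma}\label{lem:finish}
Given a configuration, one can find in polynomial time either an overloaded set, or a full allocation in which every agent has a single chore or is 5-envy-free.
\end{lemma}

\begin{proof}
Form the bipartite graph between $W$ and the slots $(i,s)$ with $i\in[n]$ and $0\le s\le T_i$, joining each chore to the slots it fits. Match $w_k$ with $(k,T_k)$ for all $k\in B$, and augment to a maximum matching. A nonempty $Q\subseteq W$ has exactly $\sum_i(T_i+1-x_i(Q))^+$ neighbors. Hence, if some chore is unmatched, the surplus set of $W$ is overloaded by (M2).

Suppose now that all of $W$ is matched, and let $E_i$ be the set of chores matched to slots of $i$. Lemma~\ref{lem:slots} with $a=T_i+1$ gives $h_i+C_i(E_i)\le2^{T_i+2}\le4\tau_i$. By (I2) and subadditivity,
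\begin{equation}\label{eq:loads}
C_i(Z_i\cup E_i)\le4\tau_i\ \text{ for all } i,\qquad C_i(X_i\cup Z_i\cup E_i)\le5\tau_i\ \text{ for active } i.
\end{equation}
Put $Y_i=X_i\cup Z_i\cup E_i$ for active $i$, and $Y_i=X_i$ for idle $i$. Every $Y_i$ is heavy. For idle agents this is (I3), and for active agents outside $B$ it follows from the definition of $B$. For $i\in B$, the slot $(i,T_i)$ is still matched, so $E_i\neq\emptyset$ and \eqref{eq:heavy} applies. By \eqref{eq:loads}, every active agent is therefore 5-envy-free in $Y$. Every idle agent has a single chore.

It remains to place $Z_i\cup E_i$ for the idle agents $i$. We process each of them once, in any order, and maintain three properties: all sets $Y_j$ are heavy; every unprocessed idle agent has a single chore; and every agent has a single chore or is 5-envy-free.

To process $i$, choose $j$ minimizing $C_i(Y_j)$, possibly $j=i$, and let $\gamma=C_i(Y_j)\ge\tau_i$. Agents $i$ and $j$ exchange their sets, and then $i$ adds $Z_i\cup E_i$ to hers. Her cost is now at most $\gamma+4\tau_i\le5\gamma$, while every set costs her at least $\gamma$. So she is 5-envy-free. If $j\ne i$, agent $j$ now has a single chore. Every other agent keeps her set, and the sets she compares it with have only been permuted and enlarged. The three properties are thus preserved, and at the end $Y$ is a full allocation.
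\end{proof}

\subsection{Constructing Better Seeds or a Proposal}

To extend a configuration we look for a group of agents who can raise their thresholds together. The group must take over every bundle that is cheap for one of its members, and it must have a suitable pool chore for each such bundle. For an agent $i$ and an integer $y$, define
\[
N_i(y)=\bigl\{j\in[n]:\ C_i(X_j)\le\tau_i,\ \text{ or }\ C_i(X_j)<2^y,\ \text{ or }\ j=i \text{ and $i$ is active}\bigr\}.
\]
This set can only grow with $y$. By (I1) it contains the index of every bundle that is cheapest for $i$, so it is nonempty.

\begin{definition}[Proposal]
A \emph{proposal} consists of a nonempty set $U$ of agents, a chore $r_i\in W$ for each $i\in U$, and a chore $q_k\in W$ for each $k\in B$. No chore may be used by two different agents, but $r_k=q_k$ is allowed. Writing $y_i=b_i(r_i)$ for $i\in U$, we require:
\begin{itemize}
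\item[(P1)] $b_i(r_j)\ge y_i$ for all $i,j\in U$;
\item[(P2)] $b_k(q_k)\le T_k$ for all $k\in B$;
\item[(P3)] the set $N=\bigcup_{i\in U}N_i(y_i)$ has at most $|U|$ elements.
\end{itemize}
\end{definition}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:search}
Given a seed system of value $\Omega\ge 0$, a configuration for it, and an overloaded set, one can find in polynomial time either a proposal or a seed system of value at least $\Omega+1$.
\end{lemma}

\begin{proof}
For an integer $\theta$, let $\kappa(\theta)$ be the number of seeds of price at most $\theta$. Then $\kappa(-1)=0$, and $\kappa(\theta)\ge1$ for $\theta\ge0$. For $Q\subseteq W$, $x\in\mathbb{Z}^n$ and an integer $\theta\ge0$, define the potential
\[
\Phi(Q,x,\theta)=|Q|+\sum_{g\in G}(\theta-\pi_g)^+-\sum_{i\in[n]}D_i(x_i,\theta),
\qquad D_i(x_i,\theta)=\bigl(\max(T_i,\ell_i+\theta)+1-x_i\bigr)^+ .
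\]
It is integer-valued and nondecreasing in $x$. We first relate it to the value of a new seed system.

\begin{claim}\label{cl:reseed}
Let $Q'\subseteq Q\subseteq W$, $x\in\mathbb{Z}^n$ and $\theta\ge0$. Suppose that $|Q|\ge\kappa(\theta-1)$, and that for every agent $i$ we have $b_i(e)\ge x_i$ for $e\in Q'$ and $b_i(e)\ge x_i-1$ for $e\in Q$. Then one can construct a seed system of value at least
\[
\Omega+\Phi(Q',x,\theta)-\bigl(|Q'|-\kappa(\theta)\bigr)^+ .
\]
\end{claim}

\begin{proof}
Set $\ell'_i=\min(\ell_i+\theta,\,x_i-1)$, so that $\ell'_i\ge\ell_i+\theta-D_i(x_i,\theta)$. The candidates for the new seeds are the old seeds $g$ with $\pi_g\ge\theta$, at price $\pi_g-\theta$; the chores of $Q'$, at price 1; and the chores of $Q\setminus Q'$, at price 0. Each candidate has a nonnegative price and satisfies \eqref{eq:dual} with respect to $\ell'$. The pool contains no seed, so there are $n-\kappa(\theta-1)+|Q|\ge n$ candidates.

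Choose $n$ of them, including all $n-\kappa(\theta)$ old seeds with $\pi_g>\theta$ and $\min(|Q'|,\kappa(\theta))$ chores of $Q'$. The resulting value is at least
\[
\sum_i\ell_i+n\theta-\sum_iD_i(x_i,\theta)+\sum_{g\in G}(\pi_g-\theta)^++\min\bigl(|Q'|,\kappa(\theta)\bigr).
\]
Since $\theta+(\pi_g-\theta)^+=\pi_g+(\theta-\pi_g)^+$ for each $g$, this equals the stated bound.
\end{proof}

Start with $\theta=0$ and with $Q$ equal to the overloaded set. Every bundle contains a seed, and prices are nonnegative, so \eqref{eq:dual} gives $\tau_i\ge t_i\ge2^{\ell_i}$. Hence $T_i\ge\ell_i$. Writing $x(Q)=(x_i(Q))_{i\in[n]}$, we obtain
\[
\Phi(Q,x(Q),0)=|Q|-\sum_i\bigl(T_i+1-x_i(Q)\bigr)^+\ge1 .
\]
If $|Q|\le\kappa(0)$, Claim~\ref{cl:reseed} with $Q'=Q$ gives a better seed system. Otherwise we repeat the step below, which maintains
\begin{equation}\label{eq:loop}
|Q|>\kappa(\theta)\qquad\text{and}\qquad\Phi(Q,x(Q),\theta)\ge1 .
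\end{equation}

Write $x=x(Q)$, and define two sets of agents,
\[
K=\{i: x_i\le T_i\},\qquad R=\{i:\ \max(T_i,\,x_i-1)\le\ell_i+\theta\}.
\]
Join each agent $i$ to the chores $e\in Q$ with $b_i(e)=x_i$. Unless it finds a proposal, the step selects a set $S$ of agents and $\theta'\in\{\theta,\theta+1\}$. It then puts $Q'=Q\setminus\Gamma(S)$, $x'_i=x_i+1$ for $i\in S$, and $x'_i=x_i$ for $i\notin S$. Let $\Delta=\Phi(Q',x',\theta')-\Phi(Q,x,\theta)$. We distinguish three cases.

\paragraph{Case A, no matching covers $K$:}
Restrict the graph to the agents in $K$, take a maximum matching, and let $S$ be the surplus set of $K$. Put $\theta'=\theta$. For $i\in K$ we have $D_i(x_i,\theta)\ge1$, so raising $x_i$ by one lowers $D_i$ by one. Therefore $\Delta=|S|-|\Gamma(S)|\ge1$.

\medskip
In the remaining cases, restrict the graph to the agents in $K\cup R$, and augment a matching that covers $K$ to a maximum matching. Let $U$ be the set of matched agents in $R$.

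\paragraph{Case B, $|U|<\kappa(\theta)$:}
Let $S$ be the surplus set of $K\cup R$, and put $\theta'=\theta+1$. The unmatched agents are exactly those in $R\setminus U$, so $|S|-|\Gamma(S)|=|R|-|U|$.

Passing from $\theta$ to $\theta+1$ raises $\sum_g(\theta-\pi_g)^+$ by $\kappa(\theta)$. It raises $D_i(x_i,\cdot)$ by one for $i\in R$. For $i\notin R$ it leaves $D_i(x_i,\cdot)$ unchanged: either $\ell_i+\theta<T_i$, and the maximum in $D_i$ remains $T_i$; or $T_i\le\ell_i+\theta\le x_i-2$, and $D_i$ remains zero. Finally, $D_i(x_i,\theta+1)\ge1$ for every $i\in K\cup R$, so passing from $x$ to $x'$ lowers $\sum_iD_i$ by $|S|$. Altogether,
\[
\Delta=-|\Gamma(S)|+\kappa(\theta)-|R|+|S|=\kappa(\theta)-|U|\ge1 .
\]

\paragraph{Case C, $|U|\ge\kappa(\theta)$:}
Then $U\neq\emptyset$, and we return a proposal. For $i\in U$, let $r_i$ be the partner of $i$ in the matching. Then $y_i=x_i(Q)$, which gives (P1). For $k\in B\cap K$, let $q_k$ be the partner of $k$; its level for $k$ is $x_k\le T_k$. For $k\in B\setminus K$, let $q_k=w_k$; this chore lies outside $Q$, because $b_k(w_k)\le T_k<x_k$. Hence (P2) holds, and different agents use different chores.

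For (P3), let $i\in U$ and $j\in N_i(y_i)$, and let $g$ be the seed in $X_j$. The definition of $N_i$, monotonicity and (I2) show that $C_i(g)\le\tau_i$ or $C_i(g)<2^{x_i}$. Since $i\in R$,
\[
\ell_i+\pi_g\le b_i(g)\le\max(T_i,x_i-1)\le\ell_i+\theta .
\]
So every bundle indexed by $N$ has a seed of price at most $\theta$, and $|N|\le\kappa(\theta)\le|U|$.

\medskip
It remains to finish the step in Cases A and B. The data $Q'\subseteq Q$, $x'$, $\theta'$ satisfy the hypotheses of Claim~\ref{cl:reseed}. Indeed, for $i\in S$ we have removed all chores with $b_i(e)=x_i$, and $\kappa(\theta'-1)\le\kappa(\theta)<|Q|$. If $|Q'|\le\kappa(\theta')$, the claim gives a seed system of value at least $\Omega+\Phi(Q',x',\theta')>\Omega$, and we return it. Otherwise we continue with $Q'$ and $\theta'$. As $x(Q')\ge x'$, condition \eqref{eq:loop} is maintained and the potential has grown by at least one.

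Whenever \eqref{eq:loop} holds, Claim~\ref{cl:reseed} with $Q'=Q$ gives a seed system of value at least $\Phi(Q,x(Q),\theta)-m$. So the potential stays below $nH+m$, and there are at most $nH+m$ steps.
\end{proof}

\subsection{Extending a Configuration by a Proposal}

We want to raise the threshold of each $i\in U$ to at least $2^{y_i}$. To preserve (I1), we will remove from the pool all chores of level below $y_i$ for such an agent. We first adjust the proposal so that these chores fit into the piles.

Fix a proposal, and put $y_k=T_k$ for $k\notin U$. Call a chore $e\in W$ \emph{safe} if $b_i(e)\ge y_i$ for all $i\in U$. By (P1), every $r_i$ is safe. The \emph{graph of the proposal} has $W$ on one side, and the slots $(i,s)$ with $i\in[n]$ and $0\le s\le y_i$ on the other. Each chore is joined to the slots it fits, with one exception: for $i\in U$, the slot $(i,y_i)$ is joined only to the safe chores that fit it.

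Match $r_i$ with $(i,y_i)$ for each $i\in U$. Also match $q_k$ with $(k,T_k)$ for each $k\in B$ such that $k\notin U$ or $y_k>T_k$. This is a matching, since $k\in U$ and $y_k>T_k$ imply $r_k\neq q_k$ by (P2). Augment it to a maximum matching $\mu$. Then
\begin{equation}\label{eq:covered}
\mu \text{ covers } (i,y_i) \text{ for every } i\in U,\quad\text{and}\quad \bigl(k,\min(T_k,y_k)\bigr) \text{ for every } k\in B .
\end{equation}
We write $\mu(i,s)$ for the chore matched to $(i,s)$. Let $W'$ be the surplus set of $W$ with respect to $\mu$. We call the proposal, together with $\mu$, \emph{reduced} if
\begin{itemize}
\item[(R1)] there is a bijection $\varphi:U\to N$ with $\varphi(i)\in N_i(y_i)$ for all $i\in U$, and
\item[(R2)] every chore in $W'$ is safe.
\end{itemize}

\begin{lemma}\label{lem:reduce}
Given a proposal, one can find a reduced proposal in polynomial time.
\end{lemma}

\begin{proof}
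The quantity $\sum_{i\in U}(y_i+1)$ is a positive integer of size at most $nH$. It suffices to decrease it whenever the proposal is not reduced.

Suppose that (R1) fails. By (P3), the graph joining each $i\in U$ to $N_i(y_i)$ then has no matching that covers $U$. By (M2), we find $S\subseteq U$ with $|\bigcup_{i\in S}N_i(y_i)|\le|S|-1$. The sets $N_i(y_i)$ are nonempty, so $|S|\ge2$. Replace $U$ by $S$ with one agent removed, keeping the corresponding chores $r_i$ and all chores $q_k$. This is a proposal with fewer agents and the same levels.

Suppose that (R2) fails. For $i\in U$ put $y'_i=\min(y_i,x_i(W'))$. Then $y'_i<y_i$ for at least one $i\in U$. Keep $U$, and define
\[
r'_i=\mu(i,y'_i)\quad(i\in U),\qquad q'_k=\mu\bigl(k,\min(T_k,y_k)\bigr)\quad(k\in B).
\]
The chores $q'_k$ exist by \eqref{eq:covered} and satisfy (P2). If $y'_i=y_i$, then $r'_i$ exists by \eqref{eq:covered} and is safe. If $y'_i<y_i$, the slot $(i,y'_i)$ has a neighbor in $W'$, so by (M2) the chore $r'_i$ exists and lies in $W'$.

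Thus every $r'_j$ is safe or belongs to $W'$. In both cases $b_i(r'_j)\ge y'_i$ for all $i\in U$. As $r'_i$ fits $(i,y'_i)$, it follows that $b_i(r'_i)=y'_i$, and (P1) holds. Property (P3) holds because $N_i(y'_i)\subseteq N_i(y_i)$. Different agents use different chores because $\mu$ is a matching. We have obtained a proposal with a smaller sum of levels.
\end{proof}

\begin{lemma}\label{lem:extend}
Given a configuration and a reduced proposal, one can find in polynomial time a configuration for the same seed system in which $\sum_i|X_i|$ is larger.
\end{lemma}

\begin{proof}
We first arrange that $C_{i^*}(X_{\varphi(i^*)})=t_{i^*}$ for some $i^*\in U$. For each $i\in U$, choose an index $j_i$ with $C_i(X_{j_i})=t_i$. Then $j_i\in N_i(y_i)\subseteq N$. The map $i\mapsto\varphi^{-1}(j_i)$ from $U$ to itself has a cycle, possibly of length one. Redefine $\varphi(i)=j_i$ for the agents on this cycle, and let $i^*$ be one of them. This top trading step preserves (R1).

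The construction now has two stages. The first produces a configuration with the same bundles in a different order. The second enlarges the bundle of $i^*$.

\paragraph{Stage 1, reassigning the bundles:}
Each $i\in U$ receives the bundle $X_{\varphi(i)}$ and becomes active. The bundles indexed by $U\setminus N$ are given, one each, to the agents of $N\setminus U$, who become idle. This is possible because $|N|=|U|$. All other agents keep their bundles and labels. Denote the new bundles by $X'_i$.

The new pool is $W'$. By (M2), every chore of $W\setminus W'$ is matched by $\mu$. Let $E_i$ be the set of those that are matched to slots of $i$, and put
\[
Z'_i=Z_i\cup E_i,\qquad \tau'_i=\max(\tau_i,2^{y_i})\qquad(i\in[n]).
\]
Primes also mark the derived quantities of the new configuration. We have $t'_i=t_i$, $T'_i=\max(T_i,y_i)$ and $\tau'_i<2^H$. The thresholds of agents outside $U$ do not change. By the definition of $N$,
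\begin{equation}\label{eq:outside}
\text{if } j\notin N, \text{ every superset of $X_j$ that is heavy for $\tau$ is also heavy for $\tau'$.}
\end{equation}
We check the four invariants.

\emph{(I1).} We have $x_i(W')\ge x_i(W)$ for all $i$, and $x_i(W')\ge y_i$ for $i\in U$ by (R2). Hence $t_i\le\tau'_i\le\max(t_i,2^{x_i(W')})$.

\emph{(I2).} Consider a slot $(i,s)$ matched to a chore of $E_i$. By (M2), it has no neighbor in $W'$. All chores of $W'$ are safe, so none of them fits this slot; that is, $s<x_i(W')$. Also $s\le y_i\le T'_i$. Hence $s<a'_i$. Since $a'_i\ge a_i$, Lemma~\ref{lem:slots} gives
\begin{equation}\label{eq:carry}
h_i+C_i(E_i)\le h'_i .
\end{equation}
Thus $C_i(Z'_i)\le C_i(Z_i)+C_i(E_i)\le h'_i$ for every $i$. If an agent was active and keeps her bundle, the rest of (I2) follows from the old invariant and \eqref{eq:carry}. Any other agent $i$ who is now active belongs to $U$, and $\varphi(i)$ satisfies one of the first two conditions in the definition of $N_i(y_i)$. So $C_i(X'_i)\le\tau'_i$, which gives both remaining inequalities.

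\emph{(I3).} An agent $i\in U$ who was active belongs to $N_i(y_i)$. So all agents of $U\setminus N$ were idle. Consequently, every agent who is now idle holds a bundle $X_j$ with $j\notin N$ whose former owner was idle. This bundle is a single seed, and it is still heavy by \eqref{eq:outside}.

\emph{(I4).} By (I3), we need only consider agents who are now active. For $i\in U$, the chore $e_i=\mu(i,y_i)$ is safe. By \eqref{eq:heavy}, the set $X'_i\cup e_i$ is heavy for $\tau$, and by safety it is heavy for $\tau'$. If $e_i\notin W'$, then $e_i\in Z'_i$ and $i\notin B'$. Otherwise $e_i$ can be reserved for $i$, since $b_i(e_i)\le y_i\le T'_i$.

An active agent $k\notin U$ lies outside $N$ and keeps her bundle. If $k\notin B$, then $k\notin B'$ by \eqref{eq:outside}. If $k\in B$, let $e_k=\mu(k,T_k)$. The set $X_k\cup e_k$ is heavy for $\tau'$ by \eqref{eq:heavy} and \eqref{eq:outside}. Again, either $e_k\in Z'_k$ and $k\notin B'$, or $e_k\in W'$ can be reserved for $k$. The reserved chores are distinct because $\mu$ is a matching.

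\paragraph{Stage 2, enlarging a bundle:}
Let $i=i^*$. This agent is active, and $C_i(X'_i)=t_i\le\tau'_i$.

If $Z'_i\ne\emptyset$, move all of $Z'_i$ into her bundle. Subadditivity preserves (I2). The union of her bundle and pile is unchanged, so (I4) is preserved too.

If $Z'_i=\emptyset$, then $e_i\in W'$, and we move $e_i$ from the pool into her bundle. By (R2), we have $b_i(e_i)=y_i=x_i(W')\le T'_i$. So $C_i(e_i)<2^{y_i+1}=h'_i$, and $C_i(X'_i\cup e_i)\le\tau'_i+h'_i$. Shrinking the pool lowers no allowance, so (I2) holds for all agents. The new bundle is heavy and $e_i$ was not reserved for anybody else, so (I4) holds.

In both cases (I3) and the upper bound in (I1) remain valid. To restore the lower bound in (I1), replace each threshold by the maximum of itself and that agent's cost for her cheapest current bundle. This keeps the upper bound in (I1). It also keeps heavy every heavy set that contains a bundle. All other requirements only become weaker when thresholds grow. We obtain a configuration in which one bundle has gained a chore and no bundle has lost one.
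\end{proof}

\subsection{The Algorithm}\label{sec:together}

Algorithm~\ref{alg:main} combines the preceding lemmas.

\begin{algorithm}[ht]
\caption{5-EFX allocation for subadditive cost functions}\label{alg:main}
\KwIn{a bounded instance with $m>n$}
\KwOut{a full allocation in which every agent has a single chore or is 5-envy-free}
Let $G$ be any $n$ chores, set $\ell=\pi=0$, and form the initial configuration\;
\While{\textup{true}}{
  Apply Lemma~\ref{lem:finish} to the current configuration\;
  \If{\textup{it gives a full allocation $Y$}}{\Return{$Y$}\;}
  Apply Lemma~\ref{lem:search} to the overloaded set\;
  \eIf{\textup{it gives a seed system of larger value}}{
    Adopt that seed system and its initial configuration\;
  }{
    Reduce the proposal by Lemma~\ref{lem:reduce} and extend the configuration by Lemma~\ref{lem:extend}\;
  }
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
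If $m\le n$, give each agent at most one chore. Otherwise, pass to a bounded instance by Lemma~\ref{lem:bounded} and run Algorithm~\ref{alg:main}.

The value of the seed system is an integer that starts at 0, increases at each change, and stays below $nH$. So at most $nH$ seed systems are used. For a fixed seed system, $\sum_i|X_i|$ starts at $n$, increases at each extension, and never exceeds $m$. Hence the loop runs at most $nHm=O(nm^2\log m)$ times, and each iteration takes polynomial time.

By Lemma~\ref{lem:finish}, in the returned allocation every agent has a single chore or is 5-envy-free for the bounded costs. Every bundle contains a seed and is therefore nonempty. By Lemma~\ref{lem:bounded}, the same guarantee holds for the original costs.
\end{proof}

\section{Conclusion and Future Work}

We have shown that 5-EFX allocations of chores exist for any number of agents with monotone subadditive costs, and that value queries suffice to find them in polynomial time. The best possible factor for this class lies between 2 and 5, and we have not determined it. Our bound splits into one unit for the bundle that an agent takes over and four units for her pile and slots. A more economical way of placing the last pool chores is therefore a natural route to a smaller constant. The main open question is whether the factor 2 is attainable for any number of subadditive agents, as it is for three subadditive agents \citep{AADM24} and for any number of additive agents \citep{GM26}. It would also be interesting to know whether submodular costs admit a better guarantee than general subadditive ones.

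\appendix
\section{Sufficiency of Bounded Instances}\label{app:bounded}

A very large gap between the costs of two chores can be narrowed without affecting comparisons up to a factor of 5. This yields the reduction used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:bounded}
For every monotone subadditive $C:2^M\to\mathbb{R}_{\ge0}$ there is a monotone subadditive $C'$ with $C'(\emptyset)=0$ such that, for all nonempty $S,S'\subseteq M$,
\begin{enumerate}
\item $1\le C'(S)<2^H$, and
\item $C'(S)\le5\,C'(S')$ implies $C(S)\le5\,C(S')$.
\end{enumerate}
A value query to $C'$ can be answered in polynomial time from an oracle for $C$.
\end{lemma}

\begin{proof}
Let $M_0$ be the set of chores of cost zero. Sort the other chores by increasing cost, and cut the list wherever the ratio of two consecutive costs exceeds $6m$. Call the resulting blocks $M_1,\dots,M_p$, and let $u_d$ and $v_d$ be the smallest and largest cost of a chore in $M_d$. The \emph{class} of a nonempty set is the largest $d$ such that the set meets $M_d$. By monotonicity and subadditivity, a set of class 0 has cost zero, and a set of class $d\ge1$ has cost in $[u_d,mv_d]$.

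If $p\ge1$, define
\[
\sigma_1=\frac{6m}{u_1},\qquad \sigma_{d+1}=\sigma_d\cdot\frac{6m\,v_d}{u_{d+1}}<\sigma_d\qquad(1\le d<p).
\]
Put $C'(\emptyset)=0$, $C'(S)=1$ if $S$ has class 0, and $C'(S)=\sigma_dC(S)$ if $S$ has class $d\ge1$. By the choice of the factors,
\begin{equation}\label{eq:gap}
C'(S)\ge6\,C'(S')\quad\text{whenever the class of $S$ exceeds that of $S'$.}
\end{equation}
Together with the monotonicity of $C$, this shows that $C'$ is monotone.

For subadditivity, let $S$ and $S'$ be nonempty, where $S$ has class $d$ and $S'$ has class at most $d$. The case $d=0$ is immediate. If $d\ge1$, then
\[
C'(S\cup S')\le\sigma_dC(S)+\sigma_dC(S')\le C'(S)+C'(S'),
\]
because the factors decrease with the class and sets of class 0 have $C$-cost zero.

The first chore in the sorted list has $C'$-cost $6m$, and consecutive $C'$-costs have ratio at most $6m$. So every nonempty set has $C'$-cost between 1 and $m(6m)^m<2^H$. This proves the first property.

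Finally, suppose that $C'(S)\le5C'(S')$. By \eqref{eq:gap}, the class of $S$ is at most that of $S'$. If $S$ has class 0, then $C(S)=0$. If both sets have class $d\ge1$, divide by $\sigma_d$. If $S$ has class $d\ge1$ and $S'$ has a higher class, then $C(S)\le mv_d<u_{d+1}\le C(S')$. In each case $C(S)\le5C(S')$.

The blocks and factors are computed from the $m$ singleton costs. After that, a query to $C'$ needs at most one query to $C$.
\end{proof}

\end{document}
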